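# A Hörmander Theorem for Riemannian Stochastic Approximation with Fixed Step-Size and Finitely Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed step-size stochastic approximation scheme run on a finite data set is a Markov chain with purely atomic transitions. We show that its stationary distribution is nevertheless smooth. Under a contraction condition and a bracket condition on the sample vector fields, it has a density of class $C^r$ for *every* step-size below a threshold depending on $r$. Started from a smooth law, the chain converges geometrically in $C^r$. No noise is added, no step-size is excluded, and no arithmetic condition is imposed. For the Riemannian barycenter problem, the bracket condition is produced by curvature: in hyperbolic space it holds whenever the data do not lie in a hyperplane. The flat version of this statement is the classical problem of the smoothness of Bernoulli convolutions.

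## 1 INTRODUCTION

This paper concerns fixed step-size Stochastic Approximation (SA) on a Riemannian manifold $\Theta$, when the data set is finite. Given vector fields $H_1,\dots,H_N$ and a probability vector $(p_i)$, one looks for a zero of $h=\sum_i p_iH_i$ by running

$$\theta_{n+1}=F_{X_{n+1}}(\theta_n),\qquad F_i(\theta)=\mathrm{Exp}_\theta\{\eta H_i(\theta)\}, \tag{1}$$

where $\eta>0$ is the step-size and the $X_n$ are drawn from $(p_i)$. The choice $H_i=-\mathrm{grad}f_i$ gives Stochastic Gradient Descent (SGD) on a finite sum (Bonnabel, 2013).

The long-run behavior of (1) is described by its stationary distribution $\mu^\eta$ (Dieuleveut et al., 2020). In the Riemannian setting, Durmus et al. (2021) prove geometric ergodicity and a central limit theorem for $\mu^\eta$. They assume that the law of the noise is equivalent to Lebesgue measure. This excludes finite sums, including the discrete barycenter problem which they study, unless artificial noise is injected.

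Without that assumption, (1) is an iterated function system, and $\mu^\eta$ may be a fractal measure (Camuto et al., 2021). Its regularity is a hard question even for the mean of two real numbers, where $\mu^\eta$ is the Bernoulli convolution with parameter $1-\eta$. Erdős (1940) proved that this measure has a $C^r$ density for *almost* every small $\eta$; see also Kahane (1971). To our knowledge, it is still unknown whether it has a density for every small $\eta$.

We show that nonlinearity, and curvature in particular, makes the question solvable. Our contributions are the following.

1. Under a bracket condition in the spirit of Hörmander (1967), $\mu^\eta$ has a $C^r$ density for all $\eta\le\eta_r$, in any dimension and for any $r$.
2. From a smooth initial law, the chain converges geometrically in $C^r$, hence in total variation.
3. For the barycenter problem, we verify the bracket condition for all non-degenerate data in hyperbolic space. We also verify it for almost all sufficiently large families of positive definite matrices with unit determinant.

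Earlier results on individual finitely supported systems are of a different kind. Densities of high regularity have been obtained from algebraic parameters or from a spectral gap in a Lie group (Bourgain, 2012; Lindenstrauss and Varjú, 2016). Explicit Bernoulli convolutions with a density, or a continuous one, also rest on arithmetic (Varjú, 2019; Kittle and Kogler, 2026). For nonlinear systems, one knows Hölder bounds on the measure of balls (Gorodetski et al., 2022), Fourier decay with a small exponent (Algom et al., 2023; Baker and Sahlsten, 2023), and absolute continuity for certain random diffeomorphisms (Brown et al., 2024, 2026). We know of no earlier result giving densities of arbitrarily high order for a whole interval of step-sizes in (1).

**Notations.** The dimension of $\Theta$ is $d$, and $\nabla$ is its Levi-Civita connection. The $k$-jet of a map or vector field at a point is its Taylor polynomial of degree $k$ in a chart. Densities are taken with respect to the Riemannian volume.

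## 2 REGULARITY OF THE STATIONARY DISTRIBUTION

### 2.1 Main Result

We consider the following assumptions.

**A1.** $\Theta$ is a Hadamard manifold and $U\subset\Theta$ is a closed ball.

**MD1.** The $X_n$ are i.i.d. and independent of $\theta_0$, with $\mathbb P(X_1=i)=p_i>0$ for $1\le i\le N$.

**H1.** The fields $H_i$ are smooth and point strictly inward on $\partial U$. There is $\lambda>0$ such that $\langle\nabla_vH_i,v\rangle\le-\lambda\|v\|^2$ for all $i$ and all tangent vectors $v$ based in $U$.

For SGD, the inequality in H1 is strong convexity of the losses on $U$. For small $\eta$, the $F_i$ are then contractions of $U$, so (1) has a unique stationary distribution $\mu^\eta$ on $U$.

Let $\mathfrak i$ be the Lie ideal generated by the differences $H_i-H_j$. It is spanned by the fields

$$[H_{i_1},[H_{i_2},\dots,[H_{i_l},H_i-H_j]\dots]],\qquad l\ge0. \tag{2}$$

**H2.** For all $k\ge0$ and $\theta\in U$, every $k$-jet of a vector field at $\theta$ is the $k$-jet of an element of $\mathfrak i$.

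The case $k=0$ is the parabolic Hörmander condition. Higher orders require the fields to be nonlinear.

**Theorem 1.** *Assume A1, MD1, H1 and H2. For every $r\in\mathbb N$ there is $\eta_r>0$ such that the following hold for every $\eta\in(0,\eta_r]$.*

*(a) $\mu^\eta$ has a density of class $C^r$ on $\Theta$.*

*(b) If $\theta_0$ has a smooth density supported in $U$, then the density of $\theta_n$ converges to that of $\mu^\eta$ geometrically fast in the $C^r$ norm.*

If $\theta_0$ is deterministic, the law of $\theta_n$ is atomic, hence singular with respect to $\mu^\eta$. Part (b) therefore replaces Harris ergodicity, which fails here. The theorem does not cover affine fields, for which H2 is false. The proof gives no practical value of $\eta_r$.

### 2.2 Outline of the Proof

Measure time in blocks of order $1/\eta$ steps. In time $T$, contraction raises frequencies by a factor $e^{O(T)}$. To gain $r$ derivatives, we show that averaging over the noise damps high frequencies by $e^{-aT}$, with $a$ as large as we please. The proof, postponed to Appendix B, has three parts.

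First, the $k$-jet of the random map gains entropy at a rate of order $k^{d+1}$, far above the contraction rate (B.1, B.2). We use commutators as in the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006). We also use the contraction of high-order jets, familiar from normal forms (Guysinsky and Katok, 1998). This estimate plays the role of the Diophantine condition in Bourgain and Gamburd (2008).

Second, interpolation turns this entropy into cancellation at any prescribed high frequency, outside a small set of positions and frames (B.3, B.4). The counting is modeled on the Erdős–Kahane argument. Lemma 7 is an elementary relative of the restricted projection theorem of Gan et al. (2024), and it localizes the frequency as in Pramanik and Seeger (2007).

Third, trajectories must not linger in the exceptional set. That set is much coarser than the frequency under study, so we can argue by induction on scales. The induction tolerates only a constant loss at each scale. We achieve this on the frame bundle, where frequency measured in the moving frame is almost conserved (B.5, B.6).

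## 3 APPLICATION TO THE RIEMANNIAN BARYCENTER PROBLEM

Let $x_1,\dots,x_N$ lie in the interior of $U$, and set $H_i(\theta)=\mathrm{Exp}_\theta^{-1}(x_i)$. Each step of (1) then moves a fraction $\eta$ of the way toward a random data point.

**Theorem 2.** *Under MD1, the conclusions of Theorem 1 hold for this scheme in the following cases.*

*(a) $\Theta$ is hyperbolic space of dimension $d\ge2$, and the $x_i$ do not lie in a totally geodesic hypersurface.*

*(b) $\Theta$ is the space of positive definite $n\times n$ matrices of determinant one, $n\ge2$, with its affine-invariant metric, $N\ge d+1$, and $(x_1,\dots,x_N)$ lies outside a null set which does not depend on $\eta$ or $r$.*

The proof is in Appendix C. Part (a) applies, for instance, to any three non-collinear points of the hyperbolic plane. Its condition is necessary, since otherwise $\mu^\eta$ is carried by a hypersurface.

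The threshold $\eta_r$ must depend on $r$. Indeed, let $x_i$ be a data point farthest from the center of $U$. It lies on the boundary of the support, so a $C^r$ density vanishes there to order $r$. But a ball of radius $C(1-\eta)^n$ around $x_i$ has mass at least $p_i^n$. Hence $r+d\le\log p_i/\log(1-\eta)$.

## A Supplementary notation

Constants may change from line to line. Those written $c_0,C_0$ depend only on $(\Theta,U,H_i,p_i)$. Those written $c,C$ may also depend on parameters already fixed, but never on $\eta$ or $T$.

We use normal coordinates at the center of $U$, so that $U$ is a Euclidean ball. By H1, there are concentric balls $U^-\Subset U\Subset U^+$ and $t_0>0$ with the following property for small $\eta$. Each $F_i$ maps $U$ into itself. Every composition $g$ of $\lceil t_0/\eta\rceil$ maps $F_i$ embeds $U^+$ into $U^-$, with $\|Dg\|\le1/2$. We call $g$ a *block*. By Grönwall's lemma, the derivatives of blocks and of their inverses are bounded uniformly in $\eta$.

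Let $G_T$ be the composition of $T$ independent blocks. A *word* is the sequence of indices which defines it. The chain rule gives, for $k\ge1$,

$$\|G_T\|_{C^k(U^+)}\le C_k,\qquad \|D^kG_T^{-1}\|\le C_ke^{C_0kT}. \tag{3}$$

Let $J^k$ be the set of $k$-jets at $0$ of local diffeomorphisms of $\mathbb R^d$, with Lebesgue measure on the Taylor coefficients. A diffeomorphism $G$ acts on $z\in J^k$ by $G\cdot z=G\circ z$. Let $\mathcal G_k\subset J^k$ be the group of jets fixing $0$. Removing the constant term of a jet gives its *centered* jet, in $\mathcal G_k$.

We use two published results.

**(F1)** For real polynomials $w$ of degree at most $m$, $|\int_{[0,1]^d}e^{iw}|\le C(\mathrm{osc}\,w)^{-1/m}$, where $\mathrm{osc}\,w=\max w-\min w$ on the cube (Carbery et al., 1999).

**(F2)** Give $GL_d^+$ a right-invariant Riemannian metric. For every $T\ge1$, it has a partition into Borel sets of diameter at most $C_0T$, such that each ball of radius $T$ meets at most $C_0$ of them (Higes and Peng, 2013).

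## B Proof of Theorem 1

### B.1 Polynomially small scales

**Lemma 3.** *For each $k\ge1$ there is $C_k$ with the following property. Let $M>0$, and let $\mathcal K\subset J^k$ be a compact set of jets based in $U$. For small $\eta$, all $z\in\mathcal K$ and all Borel $\psi\ge0$,*

$$\mathbb E\Big[\inf_{B(G_1\cdot z,\,\eta^M)}\psi\Big]\le\eta^{-C_k}\|\psi\|_{L^2}.$$

It matters that $C_k$ does not depend on $M$.

*Proof. Step 1: small elements.* By H2 and compactness, some finite family $\mathcal Y$ of fields (2) spans the $(k+1)$-jets at every point of $U$. Give (2) the weight $l+1$, and let $n_0$ be the largest weight in $\mathcal Y$. A *generator* is a map $w^{-1}w'$, where $w,w'$ are compositions of the same number, at most $n_0$, of maps $F_i$.

Start from $F_j^{-1}F_i$ and iterate operations $\gamma\mapsto\gamma^{-1}F_l^{-1}\gamma F_l$. For each $Y\in\mathcal Y$ of weight $n$, this gives a bounded product of generators with $\gamma_Y=\mathrm{id}\pm\eta^nY+O(\eta^{n+1})$ in every $C^r$ norm.

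Consider nested brackets of elements of $\mathcal Y$, with weights added. For each $l\ge1$, those with weight in $[l,l+2n_0]$ span the $k$-jets at every $y\in U$. To see this, note that if $Z(y)\ne0$, then $[Y,Z]$, $Y\in\mathcal Y$, span the $k$-jets at $y$, as is clear in coordinates where $Z=\partial_1$. In particular, one of them does not vanish at $y$. So we can raise the weight, by at most $n_0$ at a time, until it reaches $l$, and then bracket once more.

Let $l\ge l_0=12n_0^2$. Such a bracket $Z$ has at least $12n_0$ entries. Form the corresponding nested commutator of powers $\gamma_Y^{q}$, with integers $1\le q\le\eta^{-1/4}$. Given $s\in(\eta^l,\eta^{l-1}]$, the powers can be chosen so that this commutator is

$$\gamma=\mathrm{id}+s_Z\{Z+O(\eta^{3/4})\},\qquad |s_Z|\asymp s. \tag{4}$$

It is a product of $O(\eta^{-1/4})$ generators. The constants here depend on $l$. We now let these maps act on $J^k$, where the lifted fields $Z$ span the tangent space.

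*Step 2: decay of the $L^2$ norm.* Let $\rho_0$ be a smooth probability density on jets based in $U$, supported within $c\eta^M$ of $z$, with $H^1$ norm polynomial in $1/\eta$. Let $\rho_n$ be its image after $n\le\lceil t_0/\eta\rceil$ random steps. These densities live in a fixed compact set and satisfy $\|\rho_n\|_{H^1}\le\eta^{-M'}$ for some $M'$. Each step increases the $L^2$ norm by a factor at most $1+C\eta$. By Cauchy–Schwarz, it suffices to bound the final $L^2$ norm by $\eta^{-C_k}$. It is therefore enough to obtain such a bound at one time $n$.

The $L^2$ norms are bounded below, so there is $n$ with $\|\rho_{n+n_0}\|_2^2\ge(1-\eta^{0.9})\|\rho_n\|_2^2$. Write $\rho=\rho_n$. For independent compositions $w,w'$ of $n_0$ steps,

$$\tfrac12\mathbb E\|w_*\rho-w'_*\rho\|_2^2=\mathbb E\|w_*\rho\|_2^2-\|\rho_{n+n_0}\|_2^2\le C\eta^{0.9}\|\rho\|_2^2 .$$

So each generator moves $\rho$ by at most $C\eta^{0.45}\|\rho\|_2$, and each map (4) moves it by at most $C\eta^{0.2}\|\rho\|_2$.

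Let $\chi_\sigma$ be a mollifier at scale $\sigma\in[\eta^{M'},\eta^{l_0}]$, with $|\hat\chi_1|\ge1/2$ on $\{|\xi|\le2\}$. Take $s=\eta^{0.1}\sigma$. Taylor expansion of the kernel gives

$$\|\chi_\sigma*(\gamma_*\rho-\rho)+s_ZZ\cdot\nabla\chi_\sigma*\rho\|_2\le C\eta^{0.2}\|\rho\|_2 .$$

Since the $Z$ span, $\|\sigma\nabla\chi_\sigma*\rho\|_2\le C\eta^{0.1}\|\rho\|_2$. Summing over the $O(\log(1/\eta))$ dyadic values of $\sigma$, the frequencies between $\eta^{-l_0}$ and $\eta^{-M'}$ carry at most half of $\|\rho\|_2^2$. Higher frequencies carry $O(1)$. As $|\hat\rho|\le1$, we obtain $\|\rho\|_2^2\le C\eta^{-l_0\dim J^k}$. ∎

### B.2 Entropy of high-order jets

**Proposition 4.** *There are $c_0,C_0$ such that the following holds for every large $k$ and some $M_k$. For small $\eta$, all $T\ge M_k\log(1/\eta)$ and all $y\in U$, the $k$-jet of $G_T$ at $y$ lies in any given ball of radius $e^{-C_0kT}$ with probability at most $\exp(-c_0k^{d+1}T)$.*

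*Proof.* Let $a_t\in\mathcal G_k$ be the centered jet of $G_t$ at $y$. Then $a_t=b_ta_{t-1}$, where $b_t$ lies in a compact set, $\|Db_t\|\le1/2$ and $\|Db_t^{-1}\|\le C_0$. Fix $k_0$ with $C_02^{-k_0}\le1/2$.

Partition $\mathcal G_{k_0}$ into the Voronoi cells of a maximal $1$-separated set, for a right-invariant Riemannian metric. The *type* of a word is the sequence of cells containing the truncations of $a_1,\dots,a_T$. There are at most $C_0^T$ types.

Take two words of the same type in the event considered, and put $D_t=a_t(a'_t)^{-1}$. The $k_0$-jets of the $D_t$ lie in a fixed compact set. By (3), $D_T$ is bounded if the constant in the statement is large enough. Moreover $D_{t-1}=b_t^{-1}D_tb'_t$. For $i>k_0$, the $i$-th derivative of $D_{t-1}$ thus has norm at most half that of $D_t$, plus a polynomial in the lower derivatives of $D_t$. By induction on $i$, all $D_t$ lie in a compact set $\mathcal K_k\subset\mathcal G_k$.

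Fix a representative $(a'_t)$ of the type. We bound the probability that $a_t\in\mathcal K_ka'_t$ at all multiples $t$ of $T_1=\lceil M_k\log(1/\eta)\rceil$. Given the past, each such condition forces the centered jet of the next $T_1$ blocks into $\mathcal K_ka$, for a known $a\in\mathcal G_k$.

Write these blocks as $G'\circ g$, with $g$ a single block, and condition on $G'$. The jet of $g$ lies in a fixed compact set. Let $\mathcal Z$ be the set of its points $z$ for which the centered jet of $G'\cdot z$ is in $\mathcal K_ka$. By (3), for a large $M$, the $\eta^M$-neighborhood of $\mathcal Z$ lies in a set $\mathcal Z'$ of the same form, with slightly larger compact sets.

Let $n_i=\binom{i+d-1}{d-1}$. The map $z\mapsto G'\cdot z$ is injective and block triangular, with Jacobian $|\det DG'|^{\sum_{i\le k}n_i}$. Right composition with $a$ is linear, with determinant $(\det Da)^{\sum_{i\le k}in_i}$. On $\mathcal Z'$ we have $|\det Da|\asymp|\det DG'|\le2^{1-T_1}$. Hence

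$$\mathrm{vol}\,\mathcal Z'\le C2^{-T_1\chi_k},\qquad \chi_k=\sum_{i=0}^k(i-1)n_i\ge c_0k^{d+1}.$$

By Lemma 3, the conditional probability is at most $C\eta^{-C_k}2^{-T_1\chi_k/2}$. This is at most $2^{-T_1\chi_k/4}$ for large $M_k$. The total probability is at most $C_0^T2^{-T\chi_k/8}$, which suffices for large $k$. ∎

### B.3 Entropy near a prescribed scale

From now on, parameters are chosen in the following order. We fix a large $a$ and set $a_1=4a$. Some integers $m$ and small exponents are then determined by $a$. Next $b$ is taken large, then $M$ large, then $\eta$ small. Throughout,

$$T\ge M\log(1/\eta),\qquad bT/10\le\log S\le4bT .$$

**Lemma 5.** *There is $\vartheta=\vartheta(a)>0$ such that the following holds for each $m\ge10d$. For every $y\in U$, let $\mathcal Z_y$ be a family of at most $S^{\vartheta m^d}$ maps, depending measurably on $y$. The set of pairs (word, $y$) such that $G_T$ is within $C/S$ of a member of $\mathcal Z_y$ on $B(y,S^{-1/m})$ has $\mathbb P\otimes\mathrm{Leb}$ measure at most $e^{-a_1T}$.*

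*Proof.* Put

$$n=\Big\lfloor \frac m{10d}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log S}{16da_1nT}\Big\rfloor,\qquad I=Jn,\qquad R=S^{-1/I}.$$

For large $b$, we have $e^{-32da_1T}\le R\le e^{-16da_1T}$. Suppose that the conclusion fails. Then there is a cube $\mathcal Q\subset U$ of side $R$ such that, with probability at least $e^{-2a_1T}$, the set $E$ of points $y$ in question has density at least $e^{-2a_1T}$ in $\mathcal Q$.

Draw a random *tree* of $J^d$ points in $\mathcal Q$: choose $J$ independent uniform first coordinates, for each of them $J$ second coordinates, and so on. Call it separated if sibling coordinates are $e^{-3a_1T}R$ apart. At each choice, the values whose section of $E$ keeps half of the current density have relative measure at least $2^{-d}e^{-2a_1T}$. So the tree is separated and contained in $E$ with probability at least $e^{-3a_1TdJ^d}$.

By Fubini's theorem, some fixed separated tree lies in $E$ with probability at least $e^{-4a_1TdJ^d}$. Fix also the member of $\mathcal Z_y$ at each of its points. We obtain an event $\mathcal E$ with

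$$\mathbb P(\mathcal E)\ge\exp\{-J^d(4da_1T+\vartheta m^d\log S)\}. \tag{5}$$

Let $v$ be the difference of two maps in $\mathcal E$. For each $y$ in the tree, $|v|\le C/S$ on $y+(dn)^{-1}S^{-1/m}\{0,\dots,n-1\}^d$. These points form a tree with $I$ branches at each node. At each node, the Lagrange basis polynomials are bounded by

$$CS^{n/m}e^{3a_1TI}\le S^{1/(3d)},$$

and the interpolation remainder is $O(R^I)=O(1/S)$ by (3). Interpolating one coordinate at a time gives $|v|\le CS^{-2/3}$ on $\mathcal Q$.

On $\mathcal Q$, $v$ is within $C/S$ of its Taylor polynomial of degree $I-1$. Its derivatives of order at most $k=\lfloor I/6\rfloor$ at the center are therefore bounded by $CS^{-2/3}R^{-k}\le CS^{-1/2}$. For large $a$, this is far below $e^{-C_0kT}$. Proposition 4 gives

$$\mathbb P(\mathcal E)\le\exp(-c_0k^{d+1}T)\le\exp(-c_0J^dm^d\log S/a_1).$$

This contradicts (5) if $\vartheta=c_0/(2a_1)$ and $b$ is large. ∎

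Fix integers $\underline m<m$, $\iota\in\{0,1\}$ and $0<\kappa\le1/(4m)$. Let $K$, $q$ and $\rho_0$ be the largest powers of two not exceeding $S^\kappa$, $K^{1/(m+1)}$ and $S^{-1/m}$, respectively. We use the dyadic cubes of sides $\rho_l=\rho_0q^{-l}$, down to the first $\rho_n\le S^{-1/\underline m}$. Then $n\le C$ and $\rho_n\ge S^{-2/\underline m}$.

For such a cube $B=y_B+\rho[0,1]^d$, let $\pi_B(G)$ be the Taylor polynomial of degree $m+1$ at $0$ of

$$\hat y\mapsto S\rho^{-\iota}G(y_B+\rho\hat y).$$

The *fine cell* and the *coarse cell* of a word at $B$ are the dyadic cubes, of sides $1$ and $K$, which contain the coefficients of $\pi_B(G_T)$. We call $B$ *rich* for the word if its fine cell has at most $K^{-20d^3}$ times the probability of its coarse cell.

**Lemma 6.** *Let $\underline m\ge200d^3/\vartheta$, and let $m$ be large in terms of $\underline m$ and $\vartheta$. The set of pairs (word, $y$) such that no cube containing $y$ is rich has measure at most $e^{-a_1T}$.*

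*Proof.* Fix $y$. At the smallest cube, coefficients of order above $\underline m$ are bounded. So there are at most $CS^{2d(\underline m+1)^d}$ possible fine cells.

Enlarging a cube by a factor $q$ increases the norm of a polynomial of degree $m+1$ by a factor at most $Cq^{m+1}\le CK$. The Taylor remainders are negligible, since $S\rho^{m+2-\iota}\le1$. Hence the fine cell at a cube leaves only $C$ possibilities for the coarse cell at its parent. If the parent is not rich, there are then at most $CK^{20d^3}$ possibilities for its fine cell.

Now $K^n\le CS^{2(m+1)/\underline m}$. A word with no rich cube at $y$ therefore has one of at most

$$CS^{2d(\underline m+1)^d+40d^3(m+1)/\underline m}\le S^{\vartheta m^d}$$

fine cells at the largest cube. Each of these determines $G_T$ within $C/S$ on $B(y,S^{-1/m})$. Apply Lemma 5. ∎

### B.4 From entropy to cancellation

This subsection does not involve the chain. Let $\mathcal P$ be the space of real polynomials of degree at most $m$ on $[0,1]^d$, with the sup norm, and let $n_m=\dim\mathcal P$.

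**Lemma 7.** *There are $c,C>0$, depending only on $m$ and $d$, with the following property. For measurable $|f|\le1$ and $\tau:[0,1]^d\to[1,2]$, and $K\ge2$, the set*

$$\Big\{p\in\mathcal P:\ \|p\|\le K,\ \Big|\int f(y)e^{i\tau(y)p(y)}dy\Big|\ge K^{-c}\Big\}$$

*is covered by $CK^{d+2}$ unit balls.*

*Proof.* Let $\epsilon=1/(20mn_m)$, let $R$ be a large integer, and put $D=R^{m+1}$. Splitting the integral into $D$ parts, we may assume $\tau\in[\tau_0,\tau_0+1/D]$, with the threshold replaced by $K^{-c}/D$.

For an $R$-adic cube $I$ with center $y_I$, define

$$|w|_I=\mathrm{osc}_Iw+\frac{|w(y_I)|}D,\qquad \Phi_I(p)=\mathrm{avg}_I\,fe^{i\tau p},\qquad \Phi_I^*(p)=\sup_{w\in\mathcal P}\frac{|\Phi_I(p+w)|}{1+|w|_I}.$$

The function $w\mapsto e^{-i\tau_0w(y_I)}\Phi_I(p+w)$ has spectrum in the ball of radius $2$ for the dual norm. It therefore equals its convolution with a fixed Schwartz function. Differentiating that convolution gives

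$$|\Phi_I(p+w)-e^{i\tau_0w(y_I)}\Phi_I(p)|\le C|w|_I\Phi_I^*(p),\qquad |w|_I\le1, \tag{6}$$

with $C$ independent of $R$. Let $\beta_I(p)=\max_J\Phi_J^*(p)$, where $J$ runs over the subcubes of $I$ that are $D$ times smaller. Call $p$ *flat* at $I$ if $0<\beta_I(p)\le R^\epsilon|\Phi_I(p)|$.

*Claim.* Let $I'$ be a child of $I$. The polynomials in a unit ball of $|\cdot|_{I'}$ which are flat at $I$ are covered by $R^{2/5}$ unit balls of $|\cdot|_I$.

Differences $w$ of these polynomials satisfy $\mathrm{osc}_Iw\le CR^m$, hence $\mathrm{osc}_Jw\le C/R$. Split the set into $CR^{2\epsilon}$ parts according to the value at $y_{I'}$, so that within a part $|w|_J\le R^{-2\epsilon}$ for all $J$. Fix $p_0$ in a part. Let $\varphi$ be the step function equal to $\Phi_J(p_0)/\beta_I(p_0)$ on $J$, so that $|\varphi|\le1$.

If $p_0+w$ is in the same part, then $\beta_I(p_0+w)\ge\beta_I(p_0)/2$. Flatness and (6) give

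$$|\mathrm{avg}_I\,\varphi e^{i\tau_0w}|\ge R^{-\epsilon}/4.$$

Suppose that $n$ such $w$ have pairwise differences of oscillation at least $R^{3m\epsilon}$. Cauchy–Schwarz and (F1) give $n^2R^{-2\epsilon}/16\le n+Cn^2R^{-3\epsilon}$, so $n\le32R^{2\epsilon}$. Thus $CR^{(4+3mn_m)\epsilon}\le R^{2/5}$ balls suffice. This proves the claim.

Given $p$ in the set of the lemma, start from $([0,1]^d,p)$ and move as follows, until the cube has side at most $1/K$.

- If the current polynomial is flat, keep it and pass to a child where $|\Phi|$ is no smaller.
- Otherwise, *jump* to some $(J,p+w)$ with $|\Phi_J(p+w)|>R^\epsilon(1+|w|_J)|\Phi_I(p)|$. Record $j=\lceil1+|w|_J\rceil$.

Since $|\Phi|\le1$ and we may take $R^\epsilon\ge8$, the product of the numbers $4j$ is at most $DK^c$.

We count backward. Below, $C'$ may depend on $R$ but not on $c$. There are $CK^d$ possible final cubes, $CK^{1/10}$ patterns of moves if $R$ is large, and $CK^{2c}$ records. The original polynomial has bounded oscillation on the final cube. So the final polynomial lies in one of $CK^{1+C'c}$ unit balls.

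Undoing a jump multiplies the number of balls by at most $(CD^mj)^{n_m}\le(4j)^{C'}$, which gives $CK^{C'c}$ in all. By the claim, undoing all other moves multiplies it by at most $CK^{2/5}$. For small $c$, the product is at most $CK^{d+2}$. ∎

We apply this in two cases. In the *horizontal* case, $V=\mathbb R^d$, $A\cdot e=A^{-\top}e$ and $\mathcal Dw=w$. In the *vertical* case, which occurs only for $d\ge2$, $V=\mathfrak{sl}_d$, $A\cdot e=A^{-\top}eA^\top$ and $\mathcal Dw=Dw$. Both actions of $SL_d$ are irreducible.

**Lemma 8.** *There is $c_*=c_*(m,d)>0$ such that the following holds for large $K$. Let $\nu$ be a sub-probability measure on $\{w\in\mathcal P^d:\|w\|\le K^2\}$ which gives mass at most $K^{-19d^3}$ to unit balls. For every unit vector $e\in V$, and $A$ uniform in the unit ball of $SL_d$,*

$$\mathbb E_A\int_{[0,1]^d}\ \sup_{K^{-c_*}\le\tau\le K^{c_*}}\Big|\int e^{i\tau\langle A\cdot e,\mathcal Dw(y)\rangle}d\nu(w)\Big|\,dy\le K^{-c_*}.$$

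*Proof.* Put $p_A(w)=\langle A\cdot e,\mathcal Dw\rangle\in\mathcal P$. Call $w$ *popular* for $A$ if the unit lattice cell of $p_A(w)$ has $(p_A)_*\nu$-mass at least $K^{-3d-8}$.

Take $n=\dim V$ independent copies $A_i$. By irreducibility, $\det(A_1\cdot e,\dots,A_n\cdot e)$ is a nonzero analytic function of the $A_i$, for each $e$. These functions form a compact subset of a finite-dimensional space, so they satisfy a uniform sublevel set estimate. The determinant thus exceeds $K^{-1/(dn_m)}$ in modulus, except with probability $CK^{-c}$.

In that case, the cells of the $p_{A_i}(w)$ determine the $V$-component of $\mathcal Dw$ within $CK^{1/(dn_m)}$. This component vanishes only on a space of dimension at most $d+1$. So the $w$ which are popular for all $A_i$ lie in $CK^{n(3d+8)+1+2(d+1)}$ unit balls, of total mass at most $C/K$. By Jensen's inequality, $\mathbb E_A\,\nu(\text{popular for }A)\le CK^{-c/n}$.

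Now restrict $\nu$ to the other $w$, and consider a dyadic range $\tau\in[\tau_1,2\tau_1]$. For small $c_*$, the law of $\tau_1p_A(w)$ lives in the ball of radius $K^3$ and gives mass at most $CK^{-3d-7}$ to unit balls. Choose $\tau(y)$ and a phase $f(y)$ which realize the supremum, and exchange the integrals. Lemma 7, applied with $K^3$, bounds the result by $K^{-3c}+C/K$. Sum over the $O(\log K)$ ranges, and decrease $c_*$. ∎

### B.5 Smoothing on the frame bundle

Consider the affine group of pairs $x=(y,A)$ with $\det A>0$. Its product is $(y,A)(v,B)=(y+Av,AB)$. Its left Haar measure is $(\det A)^{-1}dy\,dA$, where $dA$ is Haar measure on $GL_d^+$. This measure is preserved by

$$G\cdot(y,A)=(G(y),DG(y)A).$$

Hence $Q^T\varphi(x)=\mathbb E\,\varphi(G_T\cdot x)$, defined for $y\in U$, is a contraction of $L^2$.

We identify a set $E\subset U\times SL_d$ with $\{(y,tA):(y,A)\in E,\ t>0\}$. We give $SL_d$ a right-invariant metric. Say that $E$ is *$(\alpha,\beta)$-small* if its $e^{-\beta}$-neighborhood meets every product of $\mathbb R^d$ with a unit ball of $SL_d$ in measure at most $e^{-\alpha}$. Put

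$$\mathcal N_T(\alpha,\beta)=\sup\{\|1_EQ^T\|:\ E\text{ is }(\alpha,\beta)\text{-small}\}.$$

We use Lemma 6 twice. For the vertical case, take $\iota=1$ and $(\underline m,m)=(m_0,m_1)$ with $m_0\ge100$. Put $\varepsilon=1/(2m_1)$. For the horizontal case, take $\iota=0$ and $(\underline m,m)=(m_2,m_3)$ with $m_2\ge10/\varepsilon$. In both cases take $\kappa=1/(4m_3)$, and let $c_*$ be given by Lemma 8 in degree $m_3+1$.

A quantity is *negligible* if it is $O(e^{C_0T-cbT})$, with $c>0$ independent of $b$. Once $b$ is large, such quantities are at most $e^{-a_1T}$.

For $t=(v,e^\ell\exp B)$ with $B\in\mathfrak{sl}_d$, set

$$|t|_s=\max\{e^{(1+\varepsilon)s}|v|,\ e^s|B|,\ |\ell|\}.$$

Let $M_s^0\varphi(x)$ be the average of $\varphi(x(v,\exp B))$ against a fixed smooth probability density in the variables $(e^{(1+\varepsilon)s}v,e^sB)$. Let $Z$ be a similar average over $\ell$. Both densities are supported in the unit ball. Put $M_s=M_s^0Z$. If $\varphi^\sharp(x)$ is the mean of $|\varphi(xt)|$ over $|t|_s\le10$, then $\|\varphi^\sharp\|\le C\|\varphi\|$ and

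$$|M_s\varphi|\le C\varphi^\sharp,\qquad |M_s\varphi(xt)-M_s\varphi(x)|\le C|t|_s\varphi^\sharp(x)\quad(|t|_s\le1). \tag{7}$$

Define

$$\Omega=\{(y,A):\ \mathrm{dist}(y,U^c)\ge e^{-a_1T},\ \|A^{\pm1}\|\le e^{C_0T}\}.$$

The estimates below also hold when both bounds in this definition are relaxed by a constant factor. For $x\in\Omega$, Taylor's formula gives

$$G_T\cdot(x(v,B'))=(G_T\cdot x)\big(v+O(e^{C_0T}|v|^2),\ (I+O(e^{C_0T}|v|))B'\big). \tag{8}$$

When $|t|_s\le C$ and $s\ge bT/10$, these errors are negligible for $|\cdot|_s$. Since $G_T$ preserves the measure, a change of variables in the kernel shows that

$$\|1_\Omega(M_sQ^T-Q^TM_s)\|\ \text{is negligible}. \tag{9}$$

**Proposition 9.** *We have*

$$\|1_\Omega Q^T(M_{2bT}-M_{bT/10})\|\le C\delta,\qquad\text{where }\ \delta=\mathcal N_T(aT,bT/4)+e^{-aT}.$$

*Proof.* Let $s\in[bT/10,2bT]$, $\|\varphi\|=1$ and $\psi=Q^TM_s\varphi$. For $t\in V$, we use the following conventions.

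- In the horizontal case, $S=e^{(1+\varepsilon)s}$ and $xt=x(t,I)$.
- In the vertical case, $S=e^s$ and $xt=x(0,\exp t)$.

These right translations preserve the measure. We first show, in both cases, that

$$\|\psi(\cdot\,t_1)-\psi\|_{L^2(\Omega)}\le C\delta\qquad\text{for }|t_1|\le K^{c_*/8}/S. \tag{10}$$

*Step 1: a local Fourier transform.* Let $\chi$ be a smooth bump on $V$, of radius $K^2/S$ and unit $L^2$ norm. For $G=G_T$, put

$$u_G(t)=\chi(t)M_s\varphi((G\cdot x)t).$$

Its unitary Fourier transform has the form $\hat u_G(\zeta)=W_\zeta(G\cdot x)$. Plancherel's theorem gives

$$\int\|W_\zeta\|^2d\zeta=\|M_s\varphi\|^2\le C. \tag{11}$$

By (7) and (8), up to negligible errors in $L^2(\Omega\times V)$,

$$\chi(t)\psi(xt)=\mathbb E\,u_G(t),\qquad \chi(t)\psi((xt)t_1)=\mathbb E\,u_G(t+t_1).$$

Here we used that $K^2e^{-\varepsilon s}$, $K^4/S$ and $S|t_1|/K^2$ are negligible. So it suffices to bound $(e^{i\zeta\cdot t_1}-1)\mathbb E\,\hat u_G(\zeta)$ in $L^2(\Omega\times V)$. If $|\zeta|<SK^{-c_*/4}$, the first factor is negligible. Frequencies $|\zeta|>SK^{c_*/4}$ contribute negligibly, by the gradient bound in (7). It remains to treat

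$$K^{-c_*/4}\le|\zeta|/S\le K^{c_*/4}. \tag{12}$$

*Step 2: classes of words.* A *class* at a cube $B$ consists of the words with a given coarse cell at $B$, for which $B$ is rich and no larger cube containing $B$ is rich. For each $y$, the classes at cubes containing $y$ partition the words which have a rich cube at $y$.

In each class choose a reference map $G'$. For $G$ in the class, set

$$w_G=DG'(y_B)^{-1}\{\pi_B(G)-\pi_B(G')\},\qquad\text{so that }\ \|w_G\|\le Ce^{C_0T}K.$$

Let $x=(y,A)$ with $y=y_B+\rho\hat y$. In the horizontal case, let $t_G=A^{-1}w_G(\hat y)/S$. In the vertical case, let $t_G$ be the traceless part of $A^{-1}Dw_G(\hat y)A/S$. We have exactly

$$(G'\cdot x)^{-1}(G\cdot x)=\big((DG'A)^{-1}(G-G'),\ I+(DG'A)^{-1}D(G-G')A\big),$$

with all maps evaluated at $y$. This element differs from $t_G$ by a negligible amount for $|\cdot|_s$. Indeed, up to factors $e^{C_0T}$, the errors are as follows.

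- Freezing $DG'$ at $y_B$ and truncating the Taylor series cost $O(K\rho)$.
- In the horizontal case, the matrix part costs $O(K\rho^{-1}e^{-\varepsilon s})$, and $\rho\ge S^{-2/m_2}$.
- In the vertical case, the translation part costs $O(K\rho e^{\varepsilon s})$, and $\rho\le e^{-2\varepsilon s}$. The trace and the second-order terms cost $O(K^2/S)$.

By (7), $u_G(t)=u_{G'}(t+t_G)$, up to a negligible multiple of $\|\chi\|_\infty1_{|t|\le2K^2/S}\,\varphi^\sharp((G\cdot x)t)$. Thus $\hat u_G=e^{i\zeta\cdot t_G}\hat u_{G'}$, up to an error which is negligible in $L^2(\mathbb P\otimes dx\otimes d\zeta)$.

Put $\gamma=|\mathbb E[e^{i\zeta\cdot t_G}\mid\text{class}]|$ on each class, and $\gamma=1$ on the remaining words. Up to negligible errors,

$$|\mathbb E\,\hat u_G|\le\mathbb E[\gamma|\hat u_G|]\le(\mathbb E\gamma)^{1/2}(\mathbb E|\hat u_G|^2)^{1/2}. \tag{13}$$

*Step 3: the exceptional set.* Let $e=\zeta/|\zeta|$ and $\bar A=(\det A)^{-1/d}A$. In the range (12), $\mathbb E\gamma$ is at most

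$$\Gamma_e(y,\bar A)=\mathbb P(\text{no rich cube at }y)+\sum_{\text{classes}}\ \sup_\tau\Big|\mathbb E\big[e^{i\tau\langle\bar A\cdot e,\mathcal Dw_G(\hat y)\rangle};\text{class}\big]\Big|,$$

where $K^{-c_*/2}\le\tau\le K^{c_*/2}$.

Take the law of $w_G$ restricted to a class, and divide it by the probability of the whole coarse cell. By richness, this measure satisfies the hypotheses of Lemma 8. On a unit ball centered at $A_0$, with $\|A_0^{\pm1}\|\le e^{C_0T}$, apply that lemma to $A_0\cdot e/|A_0\cdot e|$, absorbing the norm into $\tau$. Sum over the coarse cells and the cubes, of which there are boundedly many generations. With Lemma 6, we find that $\Gamma_e$ has integral at most $Ce^{-4aT}$ over $U$ times this ball.

Inside each smallest cube, $\Gamma_e$ is Lipschitz with constant at most $CK^3/\rho_n\le CS^{3/100}\le e^{bT/8}$. The $e^{-bT/4}$-neighborhood of the faces of these cubes has negligible measure. By Markov's inequality,

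$$E_\zeta=\{\Gamma_e>e^{-2aT},\ \|\bar A^{\pm1}\|\le e^{C_0T}\}$$

is therefore $(aT,bT/4)$-small.

Off $E_\zeta$, (13) and (11) give a contribution of at most $Ce^{-aT}$. On $E_\zeta$, we use $\mathbb E\,\hat u_G(\zeta)=Q^TW_\zeta(x)$ and

$$\int\|1_{E_\zeta}Q^TW_\zeta\|^2d\zeta\le C\,\mathcal N_T(aT,bT/4)^2 .$$

This proves (10).

*Step 4: iteration.* Let $s'=20^{-1/j}s$, where the integer $j$ is large in terms of $\kappa c_*$. The two cases of (10) give $\|\psi-M^0_{s'}\psi\|_{L^2(\Omega)}\le C\delta$. The kernels of $M_{s'}^0M_s^0$ and $M_{s'}^0$ differ negligibly in $L^1$. With (9), we obtain $\|1_\Omega Q^T(M_s-M_{s'})\|\le C\delta$. Add $j$ such inequalities. ∎

### B.6 Escape from small sets

**Proposition 10.** *Let $T_0=\lceil M\log(1/\eta)\rceil$ and $u(T)=\mathcal N_T(aT,bT)$. Then $u(T)\le e^{-aT/32}$ for all $T=2^jT_0$, $j\ge0$.*

*Proof. Step 1: refining the resolution.* We show that

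$$u(T)\le C\{\mathcal N_T(3aT/4,bT/4)+e^{-aT/16}\}. \tag{14}$$

Let $E$ be $(aT,bT)$-small, let $E_1$ be its $e^{-bT}$-neighborhood, and put $\sigma=e^{-bT/4}$. Consider the points of $E$ which lie within $Ce^{-a_1T}$ of $\partial U$, or whose $\sigma$-ball meets $E_1$ in a proportion above $e^{-aT/8}$. By Markov's inequality, they form a $(3aT/4,bT/4)$-small set. We may therefore remove them.

The action of $G_T$ moves $A$ by a distance at most $C_0T$, and commutes with right multiplication of $A$. Smallness is invariant under right multiplication as well. By (F2), at the cost of a constant factor, it suffices to bound $\|1_{E\cap\Omega}Q^T\varphi\|$ for $\varphi\ge0$.

Let $s=2bT$ and $E'=\{xt:x\in E\cap\Omega,\ |t|_s\le C_0\}$, so that $E'\subset E_1$. Let $\tilde\varphi(x)$ be the quadratic mean of $\varphi(xt)$ over $|t|_s\le C$, for a large constant $C$. Then $\|\tilde\varphi\|\le C\|\varphi\|$. By Minkowski's inequality and (8), the quadratic mean of $Q^T\varphi(xt)$ over $|t|_s\le1$ is at most $CM_sQ^T\tilde\varphi(x)$. Hence

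$$\|1_{E\cap\Omega}Q^T\varphi\|\le C\|1_{E'}M_{2bT}Q^T\tilde\varphi\|.$$

By (9) and Proposition 9, we may replace $M_{2bT}$ by $M_{bT/10}$, at a cost of $C\delta\|\varphi\|$. The set $E'$ has density at most $Ce^{-aT/8}$ in every ball of radius $\sigma/4$. The operator $M_{bT/10}$ averages over sets which are much wider than $\sigma$ in every direction. Schur's test thus gives $\|1_{E'}M_{bT/10}\|\le Ce^{-aT/16}$. This proves (14).

*Step 2: doubling the time.* Let $E$ be $(3aT/2,bT/2)$-small, and put

$$E''=\{x:\ \mathbb P(x\in G_T\cdot E)\ge e^{-aT/4}\}.$$

Jensen's inequality and invariance of the measure give $\|1_EQ^T1_{(E'')^c}\|\le e^{-aT/8}$. By (3), $G_T$ distorts distances and local measures by at most $e^{C_0T}$. Markov's inequality then shows that $E''$ is $(aT,bT)$-small. Writing $1_EQ^{2T}=1_EQ^T(1_{E''}+1_{(E'')^c})Q^T$, we get

$$\mathcal N_{2T}(3aT/2,bT/2)\le u(T)^2+e^{-aT/8}.$$

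Together with (14) at time $2T$, this gives

$$u(2T)\le C_*\{u(T)^2+e^{-aT/8}\}, \tag{15}$$

where $C_*\ge1$ is independent of $T$, $M$ and $\eta$.

*Step 3: the first scale.* We have $\|1_EQ^{T_0}\|\le\|1_EQ^1\|$. For one block, we may restrict $A$ to a bounded set, at a constant cost. Repeat the Minkowski argument of Step 1 with Euclidean balls of radius $e^{-bT_0}$, which is polynomial in $\eta$. Lemma 3 with $k=1$ bounds the quadratic mean of $Q^1\varphi$ on each such ball by $C\eta^{-C_1}\|\varphi\|$. Hence $u(T_0)\le C\eta^{-C_1}e^{-aT_0/2}$.

For large $M$ and small $\eta$, the inequality $u(T)\le e^{-aT/32}/(4C_*)$ thus holds at $T_0$. By (15), it passes from $T$ to $2T$. ∎

### B.7 Conclusion

Let $\chi_0$ be a smooth cutoff, equal to $1$ on $U^-$ and supported in the interior of $U$. Put $\mathcal L\varphi=\chi_0\,\mathbb E\,\varphi\circ G_1$, so that $\mathcal L^T\varphi=\chi_0\,\mathbb E\,\varphi\circ G_T$. Fix $\alpha_*=r+2d+2$. Uniformly in $\eta$, $\mathcal L$ has norm at most some $C_r$ on the Sobolev spaces $H^\beta$ with $|\beta|\le2\alpha_*$.

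Let $\varphi$ have spectrum in $\{S/2\le|\xi|\le2S\}$, with $S$ large. Choose $T=2^jT_0$ with $bT/2\le\log S\le bT$. Lift $\varphi$ to $\Phi(y,A)=\varphi(y)\chi(A)$, where $\chi$ is a fixed smooth bump of integral one on $GL_d^+$. Both $M_{bT/10}\Phi$ and $M_{2bT}\Phi-\varphi\,Z\chi$ are negligible relative to $\|\varphi\|_2$. Propositions 9 and 10 give

$$\|1_\Omega Q^T(\varphi\,Z\chi)\|\le Ce^{-aT/32}\|\varphi\|_2 .$$

Integrating $Q^T(\varphi\,Z\chi)(y,A)$ with respect to $dA$ gives $\mathbb E\,\varphi(G_T(y))$. The integrand is supported where $\|A^{\pm1}\|\le e^{C_0T}$. Therefore

$$\|\mathcal L^T\varphi\|_2\le e^{(C_0-a/32)T}\|\varphi\|_2 .$$

Interpolate this with $\|\mathcal L^T\varphi\|_{H^{-2\alpha}}\le CC_r^TS^{-2\alpha}\|\varphi\|_2$. If $a$ was chosen large in terms of $C_0$ and $C_r$, then

$$\|\mathcal L^T\varphi\|_{H^{-\alpha}}\le e^{-T}S^{-\alpha}\|\varphi\|_2\le S^{-\alpha-1/b}\|\varphi\|_2,\qquad|\alpha|\le\alpha_*. \tag{16}$$

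Let $\rho_t$ be the density after $t$ blocks, starting from a smooth $\rho_0$. After discarding one block, we may assume that all $\rho_t$ are supported in $U^-$. Suppose that $\sup_t\|\rho_t\|_{H^\alpha}<\infty$, as is true for $\alpha=-d$.

If $t\ge T$, then by (16),

$$|\langle\rho_t,\varphi\rangle|=|\langle\rho_{t-T},\mathcal L^T\varphi\rangle|\le CS^{-\alpha-1/b}\|\varphi\|_2 .$$

If $t<T$, the smoothness of $\rho_0$ gives the bound $CC_r^TS^{-\alpha-1}\|\varphi\|_2$, which is smaller for large $b$. Here $C$ may depend on $\eta$ and $\rho_0$. Summing over dyadic $S$, we obtain $\sup_t\|\rho_t\|_{H^{\alpha+1/(2b)}}<\infty$. After finitely many repetitions, $(\rho_t)$ is bounded in $H^{\alpha_*}$.

Blocks are contractions, so $\rho_t\to\mu^\eta$ geometrically in Wasserstein distance, hence in $H^{-d-1}$. Thus $\mu^\eta\in H^{\alpha_*}\subset C^r$. By interpolation, the convergence is geometric in $C^r$. The same holds between the ends of blocks, because a partial block acts boundedly on $C^r$. This proves Theorem 1. ∎

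## C Proof of Theorem 2

H1 holds with $\lambda=1$, by convexity of the distance and strong convexity of its square. It remains to check H2.

**Reduction to one point.** The fields $H_i$ are analytic, and the flow $\phi_t$ of $H_1$ carries every $\theta$ toward $x_1$. Suppose that H2 holds at $x_1$, and let a linear form $\ell$ on $k$-jets at $\theta$ annihilate $\mathfrak i$. For $Y\in\mathfrak i$, the analytic function $t\mapsto\ell(\phi_t^*Y)$ has all derivatives zero at $0$, so it vanishes. For large $t$, $\mathfrak i$ spans the $k$-jets at $\phi_t(\theta)$. Hence $\ell=0$. It therefore suffices to check H2 at $x_1$.

**An algebraic criterion.** Use normal coordinates at $x_1$, in which $H_1(y)=-y$. Let $\mathfrak g$ be the Lie algebra of polynomial fields whose jets of every order at $0$ are jets of elements of $\mathfrak i$. Now $\mathrm{ad}\,H_1$ multiplies a homogeneous field of degree $l$ by $1-l$, and $[H_1,H_i]\in\mathfrak i$. So $\mathfrak g$ contains every homogeneous component of $H_i$ of degree other than $1$.

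In both cases, the vectors $H_i(0)$ span $\mathbb R^d$. Thus $\mathfrak g$ contains the constant fields and is closed under differentiation.

Call a field *radial* if it has the form $f(y)y$. Then $\mathfrak g$ contains all polynomial fields as soon as it contains:

1. the linear fields in $\mathfrak{sl}_d$;
2. a quadratic field which is not radial;
3. a quadratic field with nonzero divergence.

Indeed, for $d\ge2$, the homogeneous fields of each degree $l\ge2$ are the sum of two non-isomorphic irreducible $\mathfrak{sl}_d$-modules: the radial fields and the divergence-free fields. So we obtain all quadratic fields, and all linear fields by differentiation. Higher degrees follow by induction, since

$$[y_1^2\partial_1,\ y_1^{l-1}y_2\partial_2]=(l-1)y_1^ly_2\partial_2$$

is neither radial nor divergence-free.

**Proof of (a).** Normalize the curvature to $-1$. Let $x_i=\mathrm{Exp}_{x_1}(De)$, with $|e|=1$ and $D>0$. Write $y=ze+w$ with $w\perp e$. On the axis $w=0$, we have $H_i=(D-z)e$. By symmetry around this axis, the quadratic part of $H_i$ has the form

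$$-\alpha|w|^2e-\beta zw .$$

At $z=0$, hyperbolic trigonometry gives the $e$-coordinate of $H_i$ as

$$\frac{|w|}{\sinh|w|}\cdot\frac{D'\sinh D}{\sinh D'},\qquad\text{where }\cosh D'=\cosh D\cosh|w|.$$

Hence $\alpha=D/6+\tfrac12\coth D\,(D\coth D-1)>0$, and condition 2 holds.

Differentiating the quadratic part, $\mathfrak g$ contains the linear fields $\beta(I-ee^\top)$ and $2\alpha\,eu^\top+\beta\,ue^\top$, for $u\perp e$. It therefore contains $eu^\top$. This is immediate if $\beta=0$, and otherwise follows by taking the commutator of these two fields. As $e$ runs through a basis, the matrices $eu^\top$ generate $\mathfrak{sl}_d$. So condition 1 holds.

On the axis, the transverse Hessian of half the squared distance to $x_i$ is $(D-z)\coth(D-z)$. Transverse lengths equal coordinate lengths multiplied by $\sinh z/z$. The coordinate divergence of $H_i$ on the axis is therefore

$$-1-(d-1)(D-z)\{\coth(D-z)+\coth z-1/z\}.$$

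This analytic function equals $-1-(d-1)D\coth D$ at $z=0$ and tends to $-d$ as $z\to\infty$. It is not constant, so some homogeneous component of degree at least $2$ has nonzero divergence. Differentiating that component gives condition 3.

**Proof of (b).** By homogeneity, take $x_1$ to be the identity matrix. Let $P_v$ be the quadratic part of the field directed toward $\mathrm{Exp}_{x_1}(v)$. It is analytic in $v$. In normal coordinates, half the squared distance between $y$ and $v$ is $|y|^2/2-\langle y,v\rangle+O(|v|^2)$. The expansion of the metric then gives

$$P_v=\tfrac13q_v+O(|v|^2),\qquad q_v(y)=R(v,y)y,$$

where $R$ is the curvature tensor.

We check conditions 1–3 for the algebra generated by the constant fields and the $q_v$. For $v\ne0$, $q_v$ has divergence $-\mathrm{Ric}(v,y)\not\equiv0$. It is not radial, since it is orthogonal to $y$.

The derivative of $q_v$ in the direction $v$ is a fixed nonzero multiple of $y\mapsto[v,[v,y]]$, acting on traceless symmetric matrices. For diagonal $v$, this map kills the diagonal matrices and multiplies $E_{ij}+E_{ji}$ by $(v_i-v_j)^2$. These quadratic forms in $v$ are linearly independent. So the algebra contains the rank-one projector $u\otimes u$, for each $u$ in the $SO(n)$-orbit of the normalized matrix $E_{12}+E_{21}$.

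If $u,u'$ in this orbit are not orthogonal, two commutators produce $u\otimes u'$. Such pairs are dense, and the orbit spans the tangent space. Hence the algebra contains all linear fields.

Consequently, for any basis $v_2,\dots,v_{d+1}$, finitely many brackets of the constant fields and the $q_{v_i}$ span the fields of degree at most $2$. By continuity and rescaling, the same holds for the $P_{tv_i}$ when $t\ne0$ is small. This rank condition is analytic in $(v_2,\dots,v_{d+1})$, so it holds outside a null set. Whenever it holds, $\mathfrak g$ satisfies the criterion, and H2 follows. ∎
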